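# GRPO Cannot Shed Silent Groups Without Turning Its Update, but Dr. GRPO Can: The Limits of Dependent Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-based reinforcement learning gets nothing from a prompt whose sampled answers are all right or all wrong. Bay and Yearick compute how often this happens, and how much gradient a finite group loses, when the answers are independent. An obvious way to beat both formulas is to coordinate the answers while keeping each one on-policy. This paper determines how far that can go when the sampler does not consult the verifier and responses do not repeat. For GRPO and DAPO the formulas are rigid: if the expected update never points downhill, both hold exactly, for every verifier. The obstruction is stable. Tilting the update by δ raises its fidelity by at most O(δ log³(1/δ)), uniformly in group size and difficulty, and this is tight up to the logarithms. Dr. GRPO behaves differently. An explicit sampler preserves its expected update and never increases its covariance or silent-group rate. It also hits every dyadic cell of probability at least 7/G with certainty, where no comparable sampler can go below 2/G.

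***Keywords*** GRPO · silent groups · group size · dependent sampling · limited independence · lower bounds · RLVR

## 1 Introduction

Suppose a model has two equally likely approaches to a problem, and only one works. Four independent attempts all take the same approach one time in eight, and the trainer then has nothing to compare. The waste looks easy to remove: assign two attempts to each approach. But each attempt is then judged against companions that depend on it, which can bias the update under other verifiers.

There is a subtler remedy. Toss a fair coin and split the attempts one-to-three or three-to-one. No group is unanimous, yet after shuffling, any three attempts are independent. Whether this gain is free depends on the training rule.

Bay and Yearick [1] supply the accounting needed to decide. If K of G answers are correct, the update of Group Relative Policy Optimization (GRPO) [2] is

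$$g=\sigma\,(\bar s_+-\bar s_-),\qquad \sigma=\sqrt{K(G-K)}/G,$$

where $\bar s_\pm$ are the mean scores of the correct and incorrect answers. Dr. GRPO [3] has $\sigma^2$ in place of $\sigma$, and DAPO [4] discards the *silent* groups, those with $\sigma=0$. For independent answers with success rate $p=1-q$, they obtain a silent-group rate and a group-size law for the *fidelity* $\varphi$:

$$\mathbb P[\sigma=0]=p^G+q^G,\qquad \varphi(G,p)=\frac{\mathbb E\sigma}{\sqrt{pq}}\approx1-\frac1{8Gpq}.\tag{1}$$

The identity for $g$ holds for any group, but (1) uses independence. Li et al. [5] show experimentally that dependent on-policy rollouts yield fewer silent groups, and note that their dependence biases the group baseline. This leaves open whether a better sampler could avoid the bias.

> **The lens.** An expected update has a length and a direction. For GRPO, a sampler that preserves the direction for all verifiers has already fixed the length and the silent-group rate for each one. For Dr. GRPO, the silent-group rate can still move.

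**This paper.** The change in direction is measured by a number δ, the sampler's *tilt* (§2). The contributions are:

1. **Rigidity** (§3, Theorem 1). Zero tilt is equivalent to $d$-wise independence, where $d$ is the polynomial degree of the rule. For GRPO and DAPO this forces (1). Among the rules $\sigma^\gamma$ with $0<\gamma\le2$, only Dr. GRPO escapes.
2. **The price of a gain** (§4, Theorem 2). Small tilt permits only small gains, uniformly in G. Halving the fidelity loss at $Gp=m$ takes tilt of order $1/m$, up to logarithms.
3. **A sampler that dominates independence for Dr. GRPO** (§5, Theorem 3). It needs no importance weights, and its coverage guarantee is optimal within a factor of 3.5.

## 2 Three Methods, One Measure of Direction

**Samplers and verifiers.** Fix a prompt and $G\ge2$. The policy is a Borel probability measure $\pi$ on $[0,1)$; any countable set of strings embeds there. Write $\pi(f)=\int f\,d\pi$. All sets and functions are Borel, and scores $s=\nabla_\theta\log\pi_\theta$ are bounded.

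A *sampler* is a joint law of $(y_1,\dots,y_G)$ whose marginals, after a random shuffle, all equal $\pi$. The shuffle is always applied, so samplers are exchangeable. A *verifier* is a set $S$ of correct responses, with $p=\pi(S)$ and $K=\#\{i:y_i\in S\}$. The sampler may depend on $\pi$ but not on $S$. Its fidelity on $S$ is $\mathbb E\sigma/\sqrt{pq}$.

**Rules.** A *rule* is an update $g=h(K)(\bar s_+-\bar s_-)$ with $h(k)=h(G-k)$, $h(0)=0$, and $h(k)>0$ for $0<k<G$. Its *degree* $d$ is the degree of the polynomial interpolating $h$ on $\{0,\dots,G\}$. Symmetry makes $d$ even, so $d\le2\lfloor G/2\rfloor$. Discarding silent groups only rescales the expected update, so DAPO is covered by $h=\sigma$.

**Tilt.** When $\mathbb Eh(K)>0$, let

$$\nu_S(A)=\frac{\mathbb E\big[\frac{h(K)}K\,\#\{i:y_i\in A\cap S\}\big]}{\mathbb Eh(K)},$$

reading $0/0$ as $0$. This is the distribution of the correct responses that the update reinforces. Directly from the definitions,

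$$\mathbb Eg=\mathbb Eh(K)\,\big[\nu_S(s)-\nu_{S^c}(s)\big],\qquad \nabla p=pq\,\big[\pi(s\mid S)-\pi(s\mid S^c)\big].\tag{2}$$

The *tilt* is

$$\delta=\sup_{S:\ \mathbb Eh(K)>0}d_{\rm TV}\big(\nu_S,\ \pi(\cdot\mid S)\big).$$

Independent sampling has $\delta=0$. The definition places no condition on the length $\mathbb Eh(K)$, so it asks for less than unbiasedness.

**Proposition 1 (Zero tilt means never downhill).** *If $\delta=0$, then $\mathbb Eg$ is a nonnegative multiple of $\nabla p$ for every verifier and score. If $\delta>0$, there are a verifier and a family $\pi_\theta\propto e^{\theta s}\pi$ with $\nabla p<0<\mathbb Eg$ at $\theta=0$.*

*Proof.* The first claim is (2). For the second, choose $A\subset S$ with $t=\nu_S(A)-\pi(A\mid S)>0$. Take the mean-zero score $s=1_A-\pi(A\mid S)1_S-\frac t2(1_S-p)$. Then (2) gives $\nabla p=-tpq/2$ and $\mathbb Eg=t\,\mathbb Eh(K)/2$. ∎

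**Repeats.** Let $\kappa=\sum_y\pi(\{y\})^2$, and let $\eta$ be the probability that two members of the group coincide. Call the sampler *repeat-free* if $\kappa=\eta=0$. This idealizes long responses that rarely agree token for token. Theorem 2 allows repeats through an explicit error term, and Theorem 3 holds for every policy.

| Method | $h(K)$ | Degree | Silent-group rate of a repeat-free sampler with zero tilt |
|---|---|---|---|
| GRPO, DAPO | $\sigma$ | $2\lfloor G/2\rfloor$ | exactly $p^G+q^G$ |
| Dr. GRPO | $\sigma^2$ | $2$ | can be lower, and even zero, when $G\ge4$ |

## 3 The Direction Determines the Silent-Group Rate

The argument randomizes the verifier. For $f:[0,1)\to[0,1]$, give the responses conditionally independent Bernoulli$(f(y_i))$ rewards. Let $K_f$ be their sum, and $K_f'$ the sum without the first. Define

$$a(j)=\frac{G\,h(j+1)}{j+1},\qquad \Phi(k)=\frac1G\sum_{j=0}^{k-1}a(j),$$

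$$F(f)=\mathbb E\Phi(K_f),\qquad b(x)=\mathbb E\Phi(\mathrm{Bin}(G,x)).$$

Here $a(j)$ is the advantage of a correct response with $j$ correct companions. Every sampler has $F(x)=b(x)$ on constant functions $x$, and independent sampling has $F(f)=b(\pi(f))$ for all $f$. Since the conditional mean of $\Phi(K_f)$ is affine in each $f(y_i)$, the directional derivative is

$$F'(f)[\psi]=\mathbb E\big[\psi(y_1)\,a(K_f')\big].\tag{3}$$

Put $\omega=4\eta\max h+\sqrt\kappa\,\max a$, which is zero for repeat-free samplers.

**Lemma 1 (Random verifiers).** *If $|\phi|\le1$ and $\pi(f\phi)=0$, then $|F'(f)[f\phi]|\le2\delta\,\mathbb Eh(K_f)+\omega$.*

*Proof.* For a fixed verifier, exchangeability gives

$$Q(S):=\mathbb E\Big[\frac{h(K)}K\sum_{i:\,y_i\in S}\phi(y_i)\Big]=\mathbb E\big[1_S(y_1)\phi(y_1)\,a(K'_{1_S})\big].\tag{4}$$

The left side is $\mathbb Eh(K)\,\nu_S(\phi)$, and $\mathbb Eh(K)\le p\max a$. Hence

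$$|Q(S)|\le2\delta\,\mathbb Eh(K)+|\pi(1_S\phi)|\max a .$$

Cut $[0,1)$ into $2^n$ equal cells and attach an independent uniform variable $U_I$ to each cell $I$. Put $y\in I$ into $S$ when $U_I<f(y)$. Then $\pi(1_S\phi)$ has mean zero and variance at most $\sum_I\pi(I)^2$, which tends to $\kappa$.

Given a group lying in distinct cells, its rewards are independent Bernoulli$(f(y_i))$. The probability $\eta_n$ that two members share a cell tends to $\eta$. So the average of $Q(S)$ is within $2\eta_n\max h$ of $F'(f)[f\phi]$, and the average of $\mathbb Eh(K)$ is within $\eta_n\max h$ of $\mathbb Eh(K_f)$. Average the inequality, use $\delta\le1$, and let $n\to\infty$. ∎

The lemma is applied along the path $f_t=(1-t)f+tx$, where $x=\pi(f)>0$. Because $|x-f|/f_t\le1/\min(t,1-t)$,

$$\Big|\frac d{dt}F(f_t)\Big|\le\frac{2\delta\,\mathbb Eh(K_{f_t})+\omega}{\min(t,1-t)},\qquad0<t<1.\tag{5}$$

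**Theorem 1 (Rigidity).** *Fix an atomless policy and a rule of degree $d$, and consider repeat-free samplers.*

*(a) A sampler has zero tilt if and only if any $d$ of its responses are independent.*

*(b) If $d=2\lfloor G/2\rfloor$, zero tilt implies that, for every verifier, $\sigma$ has the same law as under independent sampling. This case includes $h=\sigma^\gamma$ for all $0<\gamma<2$.*

*(c) If $d<2\lfloor G/2\rfloor$, some sampler with zero tilt has silent-group rate at most $p^G+q^G$ for every verifier, and strictly less for some.*

*Proof.* (a) Since $h(0)=0$, the function $a$ has degree $d-1$ and $\Phi$ has degree exactly $d$. Thus (4) depends only on the joint law of $d$ responses, and $d$-wise independence gives zero tilt.

Conversely, if $\delta=\omega=0$, then (5) gives $F(f)=b(\pi(f))$ for all $f$. With $\Delta$ the forward difference, Newton's formula gives

$$F(\tau f)=\sum_m\binom Gm\Delta^m\Phi(0)\,\tau^m\,\mathbb E\prod_{i\le m}f(y_i),\qquad0\le\tau\le1.$$

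Compare the coefficient of $\tau^d$ with that in $b(\tau\pi(f))$. As $\Delta^d\Phi(0)\ne0$, it follows that $\mathbb E\prod_{i\le d}f(y_i)=\pi(f)^d$ for all $f$. Exchangeability and polarization give $d$-wise independence.

(b) Every function of $\sigma$ is symmetric under $K\mapsto G-K$, so it is a polynomial in $K$ of degree at most $2\lfloor G/2\rfloor$. By (a), its mean is the same as under independent sampling.

For the last claim, write $\sigma^\gamma=2^{-\gamma}(1-u^2)^{\gamma/2}$ with $u=2k/G-1$. All nonconstant coefficients of its series in $u^2$ are negative, so every derivative of positive even order is negative on $(-1,1)$. The mean value theorem for differences gives $\Delta^{2\lfloor G/2\rfloor}h(0)<0$.

(c) The even number $n=d+2$ is at most $G$. Choose $\chi$ with values $\pm1$ and $\pi(\chi)=0$. Sample from the density $1-\prod_{i\le n}\chi(y_i)$ relative to $\pi^{\otimes G}$, and shuffle. Any $n-1$ responses are independent. The silent-group rate falls by $\pi(1_S\chi)^n(p^{G-n}+q^{G-n})$, which is nonnegative, and positive for $S=\{\chi=1\}$. ∎

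> **The consequence.** A repeat-free sampler that lowers GRPO's silent-group rate or raises its fidelity on even one verifier sends the expected update downhill for some verifier and some parametrization.

## 4 How Much Signal a Little Tilt Buys

Exact rigidity would mean little if a tilt of $2^{-G}$ could buy a constant gain. The proof above does not exclude this, because it reads off a single high-order coefficient. This section gives bounds that do not deteriorate with G.

Throughout, $h=\sigma$, so

$$a(j)=\sqrt{\frac{G-1-j}{j+1}},\qquad\omega\le2\eta+\sqrt{G\kappa}.$$

Passing to the complement of $S$ reduces to $p\le\frac12$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Write $(k)_n=k(k-1)\cdots(k-n+1)$.

**Theorem 2 (The price of a gain).** *Take any sampler and any verifier with $0<p\le\frac12$. Let $\bar\delta\in(0,1/e]$ satisfy $\bar\delta\ge\delta+\omega/\sqrt p$, and put $L=\log(1/\bar\delta)$.*

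*(a) The fidelity is at most $\varphi(G,p)+700\,\bar\delta L^3$, where $\varphi(G,p)$ is the exact fidelity of independent sampling.*

*(b) The silent-group rate is at least $p^G+q^G-C\bar\delta^{\,c}$. Moreover, for each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that*

$$\big|\mathbb P[\sigma=0]-p^G-q^G\big|\le C_\alpha e^{C_\alpha Gp}\,\bar\delta^{1-\alpha}.$$

The proof first shows that $F$ is close to its independent value. It then recovers both quantities from $F$, using the signs and sizes of the differences of $\Phi$.

**Lemma 2.** *If $\pi(f)=x$, then $|F(f)-b(x)|\le14\,\bar\delta L\sqrt{\max(x,p)}$.*

*Proof.* The case $x=0$ is trivial. Since $\sigma\le\sqrt{K/G}$, the numerator in (5) is at most $2\bar\delta\sqrt{\max(x,p)}$. The range $\bar\delta^2\le t\le1-\bar\delta^2$ therefore contributes at most $8\bar\delta L\sqrt{\max(x,p)}$.

The bound $0\le a(j)\le\sqrt{G/(j+1)}$ gives

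$$|\Phi(k)-\Phi(k')|\le2\sqrt{|k-k'|/G}.\tag{6}$$

Coupling rewards through common uniforms, and applying Jensen's inequality, yields $|F(f)-F(\tilde f)|\le2\sqrt{\pi(|f-\tilde f|)}$. As $\pi(|f-x|)\le2x$, each end of the path contributes at most $2\bar\delta\sqrt{2x}$. Finally, $L\ge1$. ∎

**Lemma 3 (Differences of $\Phi$).**

*(i) For even $m\ge2$ and $j+m\le k\le G$, $\ -\binom km\Delta^m\Phi(j)\ge C^{-m}\sqrt{k/G}$.*

*(ii) For $1\le m<G$, $\ |\Delta^m\Phi(0)|\ge C^{-m}/\sqrt G$.*

*(iii) For $m\ge2$ and $0<x\le\frac12$, $\ |b^{(m)}(x)|\le3(m-1)!\,x^{1/2-m}$.*

*Proof.* Let $1/c_0=\int_0^\infty\frac{dv}{(1+v)\sqrt v}$. For $0<z\le G$,

$$A(z):=\sqrt{\frac{G-z}z}=c_0\int_0^\infty\frac{G-z}{G+(v-1)z}\,\frac{dv}{\sqrt v}.$$

With $z_i=j+i$, the difference $\Delta^m\Phi(j)$ is $(m-1)!/G$ times the divided difference $A[z_1,\dots,z_m]$. Taking divided differences under the integral gives, for $m\ge2$,

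$$\Delta^m\Phi(j)=-c_0(m-1)!\int_0^\infty\frac{\sqrt v\,(1-v)^{m-2}}{\prod_{i=1}^m\big(G+(v-1)z_i\big)}\,dv.\tag{7}$$

(i) The integrand is nonnegative. Where $v-1\ge G/k$, it is at least $(2k)^{-m}(v-1)^{-3/2}$, so the integral is at least $2(2k)^{-m}\sqrt{k/G}$. Now use $(k)_m/k^m\ge m!/m^m\ge e^{-m}$.

(ii) The case $m=1$ is $\Delta\Phi(0)=\sqrt{G-1}/G$, and even $m$ follows from (i) with $k=m$. For odd $m\ge3$, substitute $v\mapsto1/v$ on $(0,1)$. Up to sign, the integral in (7) becomes

$$\int_1^\infty(v-1)^{m-2}\left[\frac{v^{1/2}}{\prod_i(G+(v-1)i)}-\frac{v^{-1/2}}{\prod_i(G+(v-1)(G-i))}\right]dv .$$

Since $m<G$, the second product is at least the first. So the bracket is nonnegative, and for $v\ge2$ it is at least half its first term. The estimate in (i) with $k=m$ applies with a loss of a factor 2.

(iii) Assume $m\le G$, since otherwise the derivative vanishes. For $1<i<m$, bound $|v-1|/(G+(v-1)z_i)$ by $1/z_i$ when $v>1$, and by $1/(G-z_i)$ when $v<1$. The integral that remains, including $c_0$, is

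$$\frac{|A[z_1,z_m]|}G=\frac1{z_1z_m(A(z_1)+A(z_m))}\le\frac1{z_1z_m\,a(j)}.$$

Therefore

$$|\Delta^m\Phi(j)|\le\frac{(m-1)!}{a(j)}\left[\frac1{z_1\cdots z_m}+\frac1{z_1z_2\prod_{1<i<m}(G-z_i)}\right].$$

Insert this into $b^{(m)}(x)=(G)_m\,\mathbb E\Delta^m\Phi(\mathrm{Bin}(G-m,x))$. With $X\sim\mathrm{Bin}(G,x)$, the result is

$$|b^{(m)}(x)|\le(m-1)!\sum_{j=0}^{G-m}\frac{x^{-m}\,\mathbb P[X=j+m]+x^{-2}(1-x)^{2-m}\,\mathbb P[X=j+2]}{a(j)}.$$

On both events, $1/a(j)\le\sqrt{X/(G-X+1)}$. Also $\mathbb E[X/(G-X+1)]\le x/(1-x)\le2x$. The sum is thus at most $2x^{-m}\sqrt{2x}$. ∎

*Proof of Theorem 2.* Let $B\sim\mathrm{Bin}(G,p)$ and $\Phi_\tau(k)=\mathbb E\Phi(\mathrm{Bin}(k,\tau))$. Then

$$\partial_\tau^n\Phi_\tau(k)=(k)_n\,\mathbb E\Delta^n\Phi(\mathrm{Bin}(k-n,\tau)),\tag{8}$$

which is zero for $k<n$. Put

$$u(\tau)=\mathbb E\Phi_\tau(K)=F(\tau1_S),\qquad u_0(\tau)=\mathbb E\Phi_\tau(B)=b(\tau p).$$

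Lemma 2 gives

$$|u-u_0|\le14\,\bar\delta L\sqrt p\quad\text{on }[0,1].\tag{9}$$

**(a)** By (3) and (4), $u'(1)=\mathbb E\sigma$, and $u_0'(1)$ is the same mean under independent sampling.

Choose an even $n\in[L,L+2]$. Let $P$ denote interpolation at the $n$ extreme points $\tau_1<\dots<\tau_n=1$ of the Chebyshev polynomial of degree $n-1$ on $[\frac34,1]$. For any smooth $w$ there is $\xi\in[\frac34,1]$ with

$$w'(1)-(Pw)'(1)=\frac{w^{(n)}(\xi)}{n!}\prod_{i<n}(1-\tau_i).$$

By (8) and Lemma 3(i), $u^{(n)}\le0$. Hence $u'(1)\le(Pu)'(1)$, whatever the sampler. By Lemma 3(iii),

$$(Pu_0)'(1)-u_0'(1)\le3\sqrt p\,(4/3)^n4^{1-n}\le12\,\bar\delta\sqrt p .$$

The functional $w\mapsto(Pw)'(1)$ has weights of alternating sign at the nodes. Their absolute sum is therefore its value on the Chebyshev polynomial, $8(n-1)^2\le32L^2$. With (9),

$$u'(1)-u_0'(1)\le(448L^3+12)\,\bar\delta\sqrt p .$$

Divide by $\sqrt{pq}\ge\sqrt{p/2}$.

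**(b)** Put $\lambda=Gp$ and $e_k=\mathbb P[K=k]-\mathbb P[B=k]$. The main step is to show, for every even $n\ge2$, that

$$|e_0+e_G|\le C^n\rho_n,\qquad\rho_n=(1+\sqrt\lambda)\,\bar\delta L+(\lambda/n)^n.\tag{10}$$

Both cases below use the standard fact that a polynomial of degree at most $n$, bounded by 1 on $[0,1]$, has coefficients bounded by $C^n$.

*Case $n\le G$.* Define

$$W(k)=-\sqrt G\sum_{i=0}^n(-1)^i\binom ni\Phi_{i/n}(k).$$

This equals $-\sqrt G\,n^{-n}\partial_\tau^n\Phi_\tau(k)$ at some $\tau\in[0,1]$. By (8) and Lemma 3(i), $W(k)=0$ for $k<n$, and $W(k)\ge C^{-n}\sqrt k$ for $k\ge n$. Since $0\le\sqrt G\,\Delta\Phi\le1$, also $W(k)\le(2/n)^n(k)_n$.

It follows that $\mathbb EW(B)\le(2\lambda/n)^n$. By (9), $\mathbb EW(K)\le\mathbb EW(B)+14\cdot2^n\bar\delta L\sqrt\lambda$. Both tails are therefore small:

$$\sum_{k\ge n}|e_k|\sqrt k\le C^n\rho_n .$$

Together with (6) and (9), this bounds the polynomial $\sqrt G\sum_{k<n}e_k\Phi_\tau(k)$ by $C^n\rho_n$ on $[0,1]$. Its coefficient of $\tau^m$ is

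$$\sqrt G\,\Delta^m\Phi(0)\sum_{k<n}\binom kme_k .$$

Lemma 3(ii) now gives $|\sum_{k<n}\binom kme_k|\le C^n\rho_n$ for $1\le m<n$. Binomial inversion bounds $e_1,\dots,e_{n-1}$ in the same way. Since $\sum_ke_k=0$, (10) follows.

*Case $n>G$.* Let $\chi=2\cdot1_S-1$, $f=(1+\tau\chi)/2$, and $M_m=\mathbb E\prod_{i\le m}\chi(y_i)$. By Lemma 2, the polynomial $F(f)-b(\pi(f))$ is bounded by $14\bar\delta L$ for $\tau\in[0,1]$. Its coefficient of $\tau^m$ is

$$2^{-m}\binom Gm\,\mathbb E\Delta^m\Phi\big(\mathrm{Bin}(G-m,\tfrac12)\big)\,\big(M_m-(2p-1)^m\big).$$

Lemma 3(i) with $k=G$ gives $|M_m-(2p-1)^m|\le C^G\bar\delta L$ for even $m$. The silent-group rate is the weighted average $2^{1-G}\sum_{m\text{ even}}\binom GmM_m$, so (10) follows again.

*Choice of $n$.* Fix $C\ge2$ as in (10) and put $\Lambda=C^{2/\alpha}$. Take the least even $n$ with $\Lambda^{-n}\le\bar\delta$. Then

$$C^n\le C^2\bar\delta^{-\alpha/2},\qquad(\lambda/n)^n\le\Lambda^{-n}e^{\Lambda\lambda}\le\bar\delta e^{\Lambda\lambda},$$

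which proves the second claim of (b).

Finally, the reduction in the silent-group rate is at most $p^G+q^G\le2e^{-\lambda}$. A weighted geometric mean of this bound and the bound for $\alpha=\frac12$ cancels $\lambda$ and proves the first claim. ∎

Stratified sampling shows that the nearly linear dependence on the tilt is correct.

**Proposition 2 (Matching examples).** *Let $\pi$ be uniform.*

*(a) Let $m$ divide $G$, with $m\le G/2$. Draw $m$ independent points from each of $G/m$ equal strata. This sampler has tilt at most $3/m$. When $S$ is one stratum its fidelity is 1, whereas $\varphi(G,m/G)\le1-1/(40m)$.*

*(b) For $t\in[0,1]$, some repeat-free sampler with tilt at most $12t$ lowers the silent-group rate by at least $t/4$ on a verifier with $p=1/G$.*

*Proof.* (a) Fix any verifier, and let $p_i$ be its success rate in stratum $i$. Relative to $\pi(\cdot\mid S)$, the density of $\nu_S$ on that stratum is proportional to $w_i$, the mean advantage of a correct draw from it. It suffices to show $0\le w_i-w_j\le3w_i/m$ whenever $p_i\ge p_j$.

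Set aside one draw from each of the two strata. Let $X$ be the reward of the one from stratum $j$, and let $Z$ count the successes among the other $G-2$ draws. Then

$$w_i=\mathbb Ea(Z+X),\qquad w_i-w_j=(p_i-p_j)\,\mathbb E[a(Z)-a(Z+1)]\ge0.$$

Use $p_i-p_j\le p_i(1-p_j)$ and $a(z+1)^2/a(z)^2=(1-\frac1{z+2})(1-\frac1{G-1-z})$ to get

$$w_i-w_j\le p_i\,\mathbb E\Big[1_{X=0}\frac{a(Z)}{Z+2}\Big]+\mathbb E\Big[1_{X=0}\frac{a(Z)}{G-1-Z}\Big].$$

In the second term, the denominator counts the failures among the $G-1$ draws that make up $Z+X$. Symmetry among the $m$ draws from stratum $j$ bounds this term by $w_i/m$.

For the first term, let $N\le Z$ count the successes among the remaining $m-1$ draws from stratum $i$. Then

$$\frac{p_i\,\mathbb P[N=l]}{l+1}=\frac{p_i\,\mathbb P[N=l]+(1-p_i)\,\mathbb P[N=l+1]}m .$$

Since $a(z-1)\le2a(z)$ for $1\le z\le G-2$, the first term is at most $2w_i/m$. This proves the tilt bound.

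If $S$ is one stratum, then $K=Gp$ surely and the fidelity is 1. For independent sampling, set $V_\pm=\sqrt{qB/G}\pm\sqrt{p(1-B/G)}$. Then $V_+V_-=B/G-p$ and $\mathbb EV_\pm^2=2pq(1\pm\varphi)$. With $v=Gpq\in[\frac12,m]$, Cauchy–Schwarz gives

$$(\mathbb E|B-m|)^2\le8v^2(1-\varphi).$$

Also $\mathbb E(B-m)^4\le3v^2+v\le5v^2$, so Hölder's inequality gives $(\mathbb E|B-m|)^2\ge v/5$. Hence $1-\varphi\ge1/(40m)$.

(b) Use the sampler of (a) with $m=1$ with probability $t$, and independent sampling otherwise. When $S$ is one stratum, the silent-group rate falls by $t(p^G+q^G)\ge t/4$.

For any verifier with $p\le\frac12$, every sampler has $\mathbb E\sigma\le\min(\sqrt p,p\sqrt G)$. Under independent sampling, Hölder's inequality gives

$$\mathbb E\sigma\ge\frac{(\mathbb E\sigma^2)^{3/2}}{(\mathbb E\sigma^4)^{1/2}}\ge\frac{(p/4)^{3/2}}{(p^2+p/G)^{1/2}}\ge\frac{\min(\sqrt p,p\sqrt G)}{12}.$$

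Complementing $S$ leaves $\sigma$ unchanged. So the stratified component has weight at most $12t$ in every $\nu_S$. ∎

Theorem 2(a) and Proposition 2(a) together give the cost of improving the group-size law.

**Corollary 1.** *Let $\pi$, $m$ and $G$ be as in Proposition 2(a). The infimum of the tilts of repeat-free samplers that at least halve the loss $1-\varphi(G,p)$ on some verifier with $p=m/G$ lies between $c/(m\log^3(3m))$ and $3/m$.*

## 5 What Dr. GRPO Can Gain

Dr. GRPO has degree two, so it leaves room for dependence. The construction below extends the one-to-three split of the introduction to every scale.

It produces $G$ seeds in $[0,1)$. Each seed is decoded by a fixed map sending the uniform law to $\pi$. For a language model, arithmetic coding is such a map, and it identifies prefixes with intervals [6]. Verifiers and scores can thus be treated as functions of the seed.

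**The square-root split.** To place $m$ seeds in an interval:

1. If $m\le3$, place them independently and uniformly.
2. Otherwise, let $r$ be the largest integer with $r\le\sqrt m$ and $r\equiv m\pmod 2$. Draw $D$ from the symmetric law on $\{\pm r,\pm(r+2)\}$ with $\mathbb ED^2=m$.
3. Recursively and independently, place $J=(m+D)/2$ seeds in the left half and $m-J$ in the right half.

Start with $G$ seeds in $[0,1)$, and shuffle at the end. Almost surely $|D|<\sqrt m+2$, so each half receives

$$\text{more than }\tfrac12(m-\sqrt m-2)\ge0\text{ seeds}.\tag{11}$$

The recursion therefore ends after fewer than $G$ splits.

**Theorem 3 (Dominating independent sampling).** *For every policy, verifier and score, the square-root split has the following properties.*

*(a) Any three responses are independent with law $\pi$. The expected Dr. GRPO update equals that of independent sampling.*

*(b) The covariance of that update is at most its value under independent sampling, in the positive semidefinite order. Also $\mathbb P[K=0]\le q^G$ and $\mathbb P[K=G]\le p^G$.*

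*(c) Every dyadic interval of length at least $7/G$ contains a seed. No group is silent if the correct seeds and the incorrect seeds each contain such an interval.*

*Proof.* Call a bounded symmetric function $T$ of $m$ seeds *4-positive* if

$$\int T\,d\rho(y_1)\,d\rho(y_2)\,d\rho(y_3)\,d\rho(y_4)\ge0$$

for all values of the other seeds, whenever $\rho$ is the difference of the uniform laws on the two halves of an interval. For $m\le3$ the condition is empty. The first step is to show that

$$\mathbb E_{\rm split}T\le\mathbb E_{\rm iid}T\quad\text{for every 4-positive }T.\tag{12}$$

Induct on $m$; the case $m\le3$ is an equality. Let $\psi(j)$ be the mean of $T$ with $j$ independent uniform seeds on the left and $m-j$ on the right. Fixing some seeds preserves 4-positivity in the others. Applying the induction hypothesis to each half in turn gives $\mathbb E_{\rm split}T\le\mathbb E\psi(J)$. Meanwhile $\mathbb E_{\rm iid}T=\mathbb E\psi(J_0)$ for $J_0\sim\mathrm{Bin}(m,\frac12)$.

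By symmetry of $T$, the difference $\Delta^4\psi(j)$ is an average of the integrals that define 4-positivity, so it is nonnegative. The variable $J$ is supported on four distinct nodes in $\{0,\dots,m\}$, which form two pairs of consecutive integers. Let $P$ be the cubic interpolating $\psi$ at these nodes.

At any other integer $j$, the error $\psi(j)-P(j)$ is a fourth divided difference times $\prod(j-\text{node})$. The divided difference is a convex combination of divided differences at consecutive integers, so it is nonnegative. The product is nonnegative because the nodes come in adjacent pairs. Since $J$ and $J_0$ share their first three moments,

$$\mathbb E\psi(J)=\mathbb EP(J)=\mathbb EP(J_0)\le\mathbb E\psi(J_0).$$

This proves (12).

(a) Let $T$ be the symmetrization of a function of three seeds. Because $\rho$ has total mass zero, both $T$ and $-T$ are 4-positive, so (12) gives three-wise independence. The Dr. GRPO update is

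$$g=G^{-2}\sum_{i<j}(R_i-R_j)(s_i-s_j),\qquad R_i=1_S(y_i),$$

so its mean depends only on pairs.

(b) For a vector $v$, write $v\cdot g=\sum_{i<j}H(y_i,y_j)$ and take $T=(v\cdot g)^2$. Only terms involving all four integrated seeds survive, so the integral is $6(\iint H\,d\rho\,d\rho)^2\ge0$. Now (12) and (a) give the covariance bound.

For $T=\prod_i1_S(y_i)$, the integral is $\rho(S)^4\prod_{i>4}1_S(y_i)\ge0$. The same holds for $S^c$.

(c) Put $x=2^{\ell/2}$ and $N_\ell=7(x^2-x)$. For every integer $\ell\ge0$,

$$N_{\ell+1}-2N_\ell-2\ \ge\ 4.1x-2\ \ge\ \sqrt{14x^2-9.8x}\ \ge\ \sqrt{N_{\ell+1}}.$$

The middle inequality holds because $2.81x^2-6.6x+4$ has negative discriminant. An interval with at least $N_{\ell+1}>4$ seeds is split, and by (11) each half receives more than $N_\ell$. If $G\ge7\cdot2^\ell$, every interval at depth $\ell$ therefore receives more than $N_0=0$ seeds. ∎

No sampler with these safety properties can do much better.

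**Proposition 3 (The floor for Dr. GRPO).** *Let $G\ge4$. Suppose a repeat-free sampler has zero tilt for Dr. GRPO, and silent-group rate at most $p^G+q^G$ for every verifier. Then every verifier satisfies*

$$\mathbb P[K=0]\ge\frac{q\,(2-Gp)}{2q+Gp}.$$

*In particular, no set of probability below $2/G$ is hit with certainty.*

*Proof.* By Theorem 1 the sampler is pairwise independent. Averaging the hypothesis over the random verifiers of Lemma 1 and passing to the limit gives

$$\mathbb E\prod_if(y_i)+\mathbb E\prod_i(1-f(y_i))\le\pi(f)^G+(1-\pi(f))^G .$$

Take $f=\frac13+t\phi$ with $\phi$ bounded and $\pi(\phi)=0$. The left side minus the right side is

$$\binom G3\Big[(\tfrac13)^{G-3}-(\tfrac23)^{G-3}\Big]\,t^3\,\mathbb E[\phi(y_1)\phi(y_2)\phi(y_3)]+O(t^4).$$

Both signs of $t$ are allowed, so the third moment vanishes. With $\phi=1_S-p$, this shows that $K$ has the first three moments of $\mathrm{Bin}(G,p)$.

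Now $1_{K=0}\ge(1-K)(1-zK)^2$ for every real $z$. The right side has mean

$$1-Gp+G(G-1)p^2\,\big[2z-z^2(2q+Gp)\big].$$

Take $z=1/(2q+Gp)$. ∎

At $G=4$ and $p=\frac12$, the square-root split meets the threshold $2/G$ exactly. On harder prompts the possible gain is small. At $Gp=1$ and large $G$, the floor tends to $1/3$, against $1/e$ for independent sampling.

## 6 Related Work

**Finite-group accounting.** The identity for $g$ and the formulas (1) are taken from Bay and Yearick [1]. Davis and Recht [7] identify the objectives that reward-weighted updates ascend under independent sampling; the function $b$ is such an objective. Zhang [8] extends this to reward-dependent stopping and selection of independent draws. Theorem 1 is a converse, deriving independence from the direction of the update. Zhou et al. [9] analyze the group-centered gradient as a U-statistic.

**Dependent rollouts.** The closest work is QuasiMoTTo [5], which builds on arithmetic sampling [6]. It proves the ceiling $\min(1,Gp)$ on pass@G for marginal-preserving samplers. It also identifies the bias of the leave-one-out baseline, reports that its empirical effect is negligible, and notes that a pairwise importance correction lacks the necessary support for lattice sampling. Theorems 1 and 2 show that GRPO's bias cannot be avoided by another choice of sampler. Theorem 3 avoids it for Dr. GRPO, and hence for the leave-one-out estimator, which is a constant multiple.

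CARMS [10] and sampling without replacement [11] obtain unbiased gradients by reweighting dependent samples. That pairwise independence suffices for the unweighted estimator is immediate from the pairwise formula in [10], and is not claimed as new.

**Lineage.** Recovering independence from the companions of a typical point is in the spirit of Mecke's characterization of the Poisson process [12]. The four-point law and its interpolation argument come from the theory of discrete higher-order convex orderings [13]. The polynomial minorant in Proposition 3 is a standard tool for probabilities with prescribed moments [14, 15].

## 7 Discussion

- **The sampler and the normalization interact.** Dividing by $\sigma$ raises the degree of the rule from 2 to $2\lfloor G/2\rfloor$. That degree is exactly the amount of independence the rule needs.
- **GRPO's gains are paid for in direction.** Stratification makes this trade at the best possible rate for fidelity, up to logarithms. The trade may well be worthwhile in practice.
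- **Dr. GRPO admits a free improvement.** Its size depends on how much of the reward is determined by the leading digits of the seed.

**Limitations.** Tilt is a worst case over verifiers, so the verifier that gains need not be the one whose update turns. The constants in Theorem 2 are large, and it describes scaling rather than a numerical bound at $G=8$. The logarithms, the best uniform exponent in Theorem 2(b), and the gap between 2 and 7 remain open. The analysis covers binary rewards and one on-policy step, without clipping or response-dependent weights. No training experiment is reported.

The assumption that the sampler does not consult the verifier is necessary. Take $G=4$, an atomless policy, and a mean-zero $\chi$ with values $\pm1$. Draw three independent responses and observe that $j$ are correct. Draw the fourth with density $1-\theta_j\prod_{i\le4}\chi(y_i)$, where $\theta_1=\theta_2=1$ and $\theta_0=\theta_3=2\sqrt3-3$.

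After shuffling, the density is $1-c_K\prod_i\chi(y_i)$, with $c_0=c_4=\theta_0$, $c_1=c_3=\sqrt3/2$ and $c_2=1$. The change in (4) is proportional to $c_1a(0)-3c_2a(1)+3c_3a(2)=0$, so GRPO's expected update is unchanged. Yet the silent-group rate falls by $2\theta_0\,\pi(1_S\chi)^4$. How much such feedback can gain at large G is open.

## 8 Conclusion

The silent-group rate and the group-size law were derived for independent rollouts. For GRPO and DAPO they hold, verifier by verifier, for every repeat-free sampler that ignores the verifier and preserves the direction of the update. They hold approximately when the direction is approximately preserved. For Dr. GRPO, independent sampling can be improved: the square-root split keeps the mean, never adds variance or silent groups, and achieves certain coverage within a constant factor of the smallest possible group size.
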